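# Strong Duality of Sparse Functional Programs Without Lyapunov's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse functional programs fit nonlinear models over a continuum of atoms while penalizing the measure of the support. Chamon, Eldar, and Ribeiro showed that these non-convex problems have no duality gap when they are non-atomic and strictly feasible. Their proof mixes two functions exactly, which calls for Lyapunov's convexity theorem. We give a short proof of the full result in which two functions are simply alternated on thin parallel slabs. The key is to record costs and constraints by strict inequalities. The resulting set is open, so approximate mixing makes it exactly convex, and a single substitution rules out a degenerate separating hyperplane. The proof also applies to measurements in a Banach space, where the convexity lemma of the original proof is false.

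**Index Terms.** Functional optimization, sparsity, strong duality, time sharing.

## I. Introduction

Many sparse estimation problems, such as line spectrum estimation and kernel learning, select atoms from a continuum [1], [2]. Discretizing them yields problems that are NP-hard in general [3]. Chamon, Eldar, and Ribeiro proposed to keep the continuum and solve a *sparse functional program* (SFP). Their main theorem [1, Thm. 1] states that an SFP has the same value as its Lagrangian dual, which is convex and finite dimensional.

The established route to such results goes through Lyapunov's theorem on the range of a non-atomic vector measure [4, Ch. IX]. That theorem gives the convexity of a set of achievable costs and constraints [1], or of a perturbation function [2], [5], after which a hyperplane supplies the multipliers. Recent work still proceeds this way [6], [7]. Lyapunov's theorem, however, carries the weight of these arguments. Its well-known short proof combines the Banach–Alaoglu and Krein–Milman theorems with an analysis of extreme points [8].

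Approximate forms of convexity also have a long history. Yu and Lui [9] interleaved frequency bands to argue that duality gaps in spectrum optimization vanish asymptotically for continuous channels. The averaging effect of interleaving is Fejér's lemma [10, Ch. II], and it is known in control as chattering. Uhl [11] proved that the closure of the range of a vector measure can remain convex in infinite dimensions. That approximate convexity is enough for multiplier rules, and that adding an open cone makes it exact, underlies the theory of subconvexlike and closely convexlike maps [12], [13]. Closest to this note, Kalogerias and Pougkakiotis [14] obtain strong duality for functional programs by separating the closure of an image set. They establish convexity through infinite dimensional versions of Lyapunov's theorem.

In this work, we combine interleaving with strict inequalities to prove [1, Thm. 1] without any theorem on vector measures. Neither idea is new. The contribution is the resulting proof, which needs no continuity of the integrands. Besides basic integration, it uses three textbook facts:

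- Real-valued convex functions on a Euclidean space are continuous [15, Cor. 10.1.1].
- Linear combinations of indicators of bounded boxes are dense in $L_1(\mathbb R^n)$ [16, Thm. 2.41].
- A point outside an open convex set can be separated from it (Proposition 1).

We recall the primal and dual problems (Section II), prove the theorem (Section III-A), and show that the argument survives where Lyapunov's theorem fails (Section III-B).

Throughout, $\mathbf u\prec\mathbf v$ and $\mathbf u\preceq\mathbf v$ denote strict and weak inequality in every component, $\mathbf z^H$ is the conjugate transpose, and $\mathbb I$ is the indicator function. We treat $\mathbb C^p$ as a real vector space, whose linear functionals are $\mathbf k\mapsto\operatorname{Re}[\boldsymbol\mu^H\mathbf k]$. Integrals are Lebesgue integrals.

## II. Sparse Functional Programs and Their Duals

### A. The primal problem

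The setting is that of [1]. Let $\Omega\subset\mathbb R^n$ be compact, $\mathcal P\subseteq\mathbb C$, and $\lambda>0$. Let $\mathbf g=(g_1,\dots,g_m)$ collect convex functions $g_i:\mathbb C^p\to\mathbb R$. Let $\mathcal X$ be a *decomposable* space of measurable functions $\Omega\to\mathbb C$: a function that equals one member of $\mathcal X$ on a Borel set and another member on its complement again belongs to $\mathcal X$. Given $F_0:\mathbb C\times\Omega\to\mathbb R$ and $\mathbf F:\mathbb C\times\Omega\to\mathbb C^p$, define the cost and the measurements

$$
f_0(X)=\int_\Omega\Big\{F_0[X(\boldsymbol\beta),\boldsymbol\beta]+\lambda\,\mathbb I[X(\boldsymbol\beta)\ne0]\Big\}\,d\boldsymbol\beta,
\qquad
\mathbf f(X)=\int_\Omega\mathbf F[X(\boldsymbol\beta),\boldsymbol\beta]\,d\boldsymbol\beta. \tag{1}
$$

No convexity is required of $F_0$, $\mathbf F$, or $\mathcal P$.

The hypothesis that $F_0$ and $\mathbf F$ have *no point masses* means that the integrands in (1) are ordinary functions, free of Dirac deltas. Call $X\in\mathcal X$ *admissible* if $X(\boldsymbol\beta)\in\mathcal P$ a.e. and these integrands are integrable, as is implicit in [1]. The appendices show that nothing is lost by these conventions: the theorem also holds if infinite costs or singular measures are allowed.

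Writing $\mathcal A$ for the set of admissible functions, the SFP is

$$
P^\star=\inf\big\{f_0(X)\ :\ X\in\mathcal A,\ \ \mathbf z=\mathbf f(X),\ \ \mathbf g(\mathbf z)\preceq\mathbf 0\big\}. \tag{P-SFP}
$$

### B. The Lagrangian dual

For $\boldsymbol\mu\in\mathbb C^p$ and $\boldsymbol\nu\in\mathbb R^m_+$, the Lagrangian is

$$
\mathcal L(X,\mathbf z,\boldsymbol\mu,\boldsymbol\nu)=f_0(X)+\boldsymbol\nu^T\mathbf g(\mathbf z)+\operatorname{Re}\big[\boldsymbol\mu^H(\mathbf f(X)-\mathbf z)\big],
$$

and the dual problem is

$$
D^\star=\sup_{\boldsymbol\mu,\ \boldsymbol\nu\succeq\mathbf 0}\ \ \inf_{X\in\mathcal A,\ \mathbf z\in\mathbb C^p}\ \mathcal L(X,\mathbf z,\boldsymbol\mu,\boldsymbol\nu). \tag{D-SFP}
$$

At every feasible pair $(X,\mathbf z)$ we have $\mathcal L\le f_0(X)$. This gives weak duality, $D^\star\le P^\star$. The next section proves the reverse inequality.

## III. Strong Duality and Its Scope

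### A. Strong duality by interleaving

The following is the main theorem of [1], with dual attainment made explicit.

**Theorem 1.** *Assume that $F_0$ and $\mathbf F$ have no point masses and that some $X^\dagger\in\mathcal A$ satisfies $\mathbf g(\mathbf f(X^\dagger))\prec\mathbf 0$. Then $P^\star=D^\star$. If this value is finite, the supremum in (D-SFP) is attained.*

The proof uses one open set, and it uses the openness twice. Strict inequalities first absorb the error made in mixing two functions. They then make the separation strict, which forces the multiplier of the cost to be positive.

*Proof of Theorem 1.* We have $P^\star\le f_0(X^\dagger)<\infty$, and weak duality settles the case $P^\star=-\infty$. Assume therefore that $P^\star$ is finite. Say that $X\in\mathcal A$ *certifies* the point $(c,\mathbf u,\mathbf k)\in\mathbb R\times\mathbb R^m\times\mathbb C^p$ if

$$
f_0(X)<c\qquad\text{and}\qquad\mathbf g\big(\mathbf f(X)-\mathbf k\big)\prec\mathbf u. \tag{2}
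$$

Let $\mathcal U$ be the set of all certified points. Since $\mathbf g$ is continuous, each $X$ certifies an open set, so $\mathcal U$ is open.

**Lemma 1.** *The set $\mathcal U$ is convex.*

*Proof.* Fix $\theta\in(0,1)$ and consider the periodic slabs

$$
\mathcal S_N=\{\boldsymbol\beta\in\mathbb R^n:\ N\beta_1-\lfloor N\beta_1\rfloor<\theta\}.
$$

For every $h\in L_1(\mathbb R^n)$,

$$
e_N(h):=\int_{\mathcal S_N}h-\theta\int_{\mathbb R^n}h\ \longrightarrow\ 0\qquad\text{as }N\to\infty. \tag{3}
$$

Indeed, the slabs fill exactly a fraction $\theta$ of every $\beta_1$-interval of length $1/N$. If $h$ is the indicator of a box, only one leftover interval contributes, so $e_N(h)=O(1/N)$. Since $e_N$ is linear and $|e_N(h)|\le\|h\|_{L_1}$, density gives (3) for all $h$.

Now let $X$ and $X'$ certify $(c,\mathbf u,\mathbf k)$ and $(c',\mathbf u',\mathbf k')$, and put

$$
(c_\theta,\mathbf u_\theta,\mathbf k_\theta)=\theta(c,\mathbf u,\mathbf k)+(1-\theta)(c',\mathbf u',\mathbf k').
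$$

Let $X_N$ equal $X$ on $\Omega\cap\mathcal S_N$ and $X'$ on the rest of $\Omega$. It is admissible because $\mathcal X$ is decomposable. Apply (3) to each component of the difference between the integrands (1) of $X$ and $X'$, extended by zero outside $\Omega$. By the continuity and convexity of $\mathbf g$,

$$
\begin{aligned}
f_0(X_N)&\to\theta f_0(X)+(1-\theta)f_0(X')<c_\theta,\\
\mathbf g\big(\mathbf f(X_N)-\mathbf k_\theta\big)&\to\mathbf g\big(\theta[\mathbf f(X)-\mathbf k]+(1-\theta)[\mathbf f(X')-\mathbf k']\big)\prec\mathbf u_\theta.
\end{aligned}
$$

Hence $X_N$ certifies $(c_\theta,\mathbf u_\theta,\mathbf k_\theta)$ for all large $N$. ∎

We next use the basic separation theorem.

**Proposition 1** ([15, Thm. 11.2]). *If $\mathcal U$ is a nonempty open convex subset of a Euclidean space and $\mathbf w_0\notin\mathcal U$, then some linear functional $\ell$ satisfies $\ell(\mathbf w-\mathbf w_0)>0$ for all $\mathbf w\in\mathcal U$.*

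The point $(P^\star,\mathbf 0,\mathbf 0)$ is not in $\mathcal U$, since a function certifying it would be feasible with cost below $P^\star$. Thus there exists $(\lambda_0,\boldsymbol\nu,\boldsymbol\mu)$ such that

$$
\lambda_0(c-P^\star)+\boldsymbol\nu^T\mathbf u+\operatorname{Re}[\boldsymbol\mu^H\mathbf k]>0\qquad\text{for all }(c,\mathbf u,\mathbf k)\in\mathcal U. \tag{4}
$$

The function $X^\dagger$ certifies $(c,\mathbf 0,\mathbf 0)$ for any $c>f_0(X^\dagger)\ge P^\star$. Substituting this point in (4) gives $\lambda_0>0$, and we rescale so that $\lambda_0=1$. Each component of $\mathbf u$ can grow without bound within $\mathcal U$, so $\boldsymbol\nu\succeq\mathbf 0$.

Finally, take any $X\in\mathcal A$ and $\mathbf z\in\mathbb C^p$. In (4), set $\mathbf k=\mathbf f(X)-\mathbf z$ and let $c\downarrow f_0(X)$ and $\mathbf u\downarrow\mathbf g(\mathbf z)$. We obtain

$$
\mathcal L(X,\mathbf z,\boldsymbol\mu,\boldsymbol\nu)\ge P^\star.
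$$

Together with weak duality, this shows that $D^\star=P^\star$ and that $(\boldsymbol\mu,\boldsymbol\nu)$ attains the supremum. ∎

### B. SFPs and Lyapunov's theorem

The proof in [1] works with the set $\mathcal C$ obtained by making the inequalities in (2) weak. Convexity of $\mathcal C$ [1, Lemma 2] leaves no room for error, so it is proved by applying Lyapunov's theorem to a vector measure with $2(p+1)$ components. A two-case argument by contradiction then excludes $\lambda_0=0$. Above, the first step is replaced by the limit (3), whose slabs do not depend on the problem, and the second by one substitution.

The limit (3) is not Lyapunov's theorem in another form. That theorem depends on finite dimensionality, whereas the present proof does not.

**Proposition 2.** *Theorem 1 remains true if $\mathbb C^p$ is replaced by a real Banach space $\mathcal E$, provided that $\mathbf f$ is a Bochner integral, the $g_i:\mathcal E\to\mathbb R$ are convex and continuous, and $\operatorname{Re}[\boldsymbol\mu^H\,\cdot\,]$ is replaced by a continuous linear functional on $\mathcal E$.*

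*Proof.* Combinations of box indicators with coefficients in $\mathcal E$ are dense in $L_1(\mathbb R^n;\mathcal E)$, so (3) holds in norm. Proposition 1 holds in Banach spaces with $\ell$ continuous [17, Thm. 3.4(a)]. The rest of the proof is unchanged. ∎

In this setting $\mathcal C$ need not be convex, as a variant of a standard counterexample [4, Ch. IX] shows.

**Example 1.** Take $\Omega=[0,1]$, $\mathcal X=L_\infty$, $\mathcal P=\{0,1\}$, $F_0\equiv0$, and $\mathcal E=L_2[0,1]$. Let $\mathbf F(x,\beta)$ be $\operatorname{Re}[x]$ times the indicator of $[\beta,1]$, so that $\mathbf f(X)$ is the function $t\mapsto\int_0^tX$. Let $g(\mathbf z)=\|\mathbf z\|^2-1$. Then $X\equiv0$ is strictly feasible, so Proposition 2 applies.

Since $f_0\le\lambda$, the point $(\lambda,-1,\mathbf k)$ lies in $\mathcal C$ exactly when $\mathbf k=\mathbf f(X)$ for some admissible $X$. This holds for $\mathbf k(t)=0$ and for $\mathbf k(t)=t$. It fails for their midpoint, which would require $X=1/2$ a.e. Hence $\mathcal C$ is not convex, although $\mathcal U$ is.

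## IV. Conclusion

Strong duality of SFPs follows from alternating two functions on thin slabs and separating a point from an open convex set. Exact mixing, and with it Lyapunov's theorem, is unnecessary. The argument uses nothing about the sparsity penalty beyond its being an integral, and it is insensitive to the dimension of the measurements.

## Appendix A: Infinite Costs

Theorem 1 still holds if $\mathcal A$ is enlarged to contain functions whose cost integral exists but equals $\pm\infty$. If every cost is $+\infty$, then $P^\star=D^\star=+\infty$. Otherwise, choose $Y\in\mathcal A$ with $f_0(Y)<\infty$, and with $f_0(Y)=-\infty$ if possible.

Consider the set, Borel up to a null set, on which the cost integrands of both $X^\dagger$ and $Y$ have magnitude at most $M$. Let $Y_M$ equal $X^\dagger$ on this set and $Y$ elsewhere. These sets increase to $\Omega$, so $\mathbf f(Y_M)\to\mathbf f(X^\dagger)$ by dominated convergence. Hence $Y_M$ is strictly feasible for large $M$. Moreover, its cost integrand differs from that of $Y$ by a bounded function.

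If $f_0(Y)=-\infty$, it follows that $P^\star=-\infty$, and weak duality gives $D^\star=-\infty$. Otherwise no cost is $-\infty$, and $Y_M$ is strictly feasible with finite cost. Functions of cost $+\infty$ affect neither (P-SFP) nor (D-SFP), so we may discard them and apply Theorem 1.

## Appendix B: Singular Measures

One could also read "no point masses" as allowing the integrands in (1) to be finite Borel measures that vanish on points but have no density. Only the choice of $\mathcal S_N$ then changes. Let $\mathfrak v$ be the difference of the $\mathbb R\times\mathbb C^p$-valued measures associated with $X$ and $X'$. Lemma 1 needs Borel sets with $\mathfrak v(\mathcal S_N)\to\theta\,\mathfrak v(\Omega)$, and the standard vector balancing argument [18, Sec. 2.4] provides them.

The variation $|\mathfrak v|$ is finite and vanishes on points, so every point has a neighborhood of variation at most $1/N$. By compactness, $\Omega$ has a finite Borel partition into cells $\mathcal Z_l$ with $|\mathfrak v|(\mathcal Z_l)\le1/N$. Form $\mathcal S$ by including each cell independently with probability $\theta$. Then

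$$
\mathbb E\,\big\|\mathfrak v(\mathcal S)-\theta\,\mathfrak v(\Omega)\big\|^2=\theta(1-\theta)\sum_l\|\mathfrak v(\mathcal Z_l)\|^2\le\frac{|\mathfrak v|(\Omega)}{N}.
$$

Take for $\mathcal S_N$ any outcome whose squared error is at most this mean.
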